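# Global Self-Calibration and a Drift Threshold for Quantum Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The syndrome record of a quantum memory can be used to retune its analog controls while the memory runs. Gong and Hu proved that such feedback brings the average detection rate within $\varepsilon$ of its optimum in $O(1/\varepsilon^2)$ epochs, provided the drift stays in a convex neighborhood where the landscape is treated as quadratic. We improve the rate and remove the convexity requirement. For the exact detector statistics of Pauli-twirled LDPC circuits with analytic, possibly nonconvex landscapes and nondegenerate optima, each gate is calibrated to error $\varepsilon$ in $\widetilde O(1/\varepsilon)$ cycles. Drift of speed $v$ is tracked with error $\widetilde O(v^{2/3})$. Both rates are independent of the code size and optimal up to logarithms. We then prove a threshold theorem for the closed loop. If the noise and the drift speed lie below constants independent of code size and running time, logical failure is exponentially unlikely in the distance, including all errors caused by calibration. This holds for Lipschitz landscapes as long as no admissible control brings the probability of a detector flip arbitrarily close to one. Without that condition the theorem is false for every controller.

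## I. Introduction

Threshold theorems for quantum error correction (QEC) assume that gates stay accurate for the whole run. Real gates drift. Kelly et al. showed that detection events can steer the controls during repeated error detection [1], and Sivak et al. demonstrated such steering with reinforcement learning [2]. Other protocols use fast feedback [3] or decoder priors [4]. Kamen et al. recently combined error amplification with spatially separated probes and studied the logical cost of probing numerically [5].

The closest rigorous result is due to Gong and Hu [6]. They show that the average detection rate is locally convex after Pauli twirling. For its quadratic truncation they prove an $O(\varepsilon^{-2})$ convergence bound and a dynamic-regret bound, both independent of the distance for low-density parity-check (LDPC) codes. Outside the convex region they reach only approximate local minima, and they leave nonconvex tracking open. Their bounds concern an expected detection rate, averaged over the device, and do not bound the logical error rate. This leaves a basic question: can syndrome feedback protect logical information when every gate keeps drifting at a fixed speed, possibly through nonconvex regions far above threshold?

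We show that it can. One controller calibrates each gate globally in $\widetilde O(1/\varepsilon)$ cycles (Theorem 1), tracks moving global optima (Theorem 2), and has a constant threshold in the drift speed (Theorem 3). Theorem 4 shows that the exponents are optimal and that our condition on the drift range cannot be dropped.

Several ingredients have precedents. The product formula for detector statistics appears in Ref. [6], and such formulas underlie noise estimation from syndromes [7]. Parallel probing of separated groups follows Refs. [1,5,6]. Rates near $1/\varepsilon$ are classical for one sufficiently smooth strongly convex function [8,9], and restarting is a standard response to drift [10]. Our threshold proof builds on cluster counting [11,12], coarse-graining of error bursts [13], and separated witness sets of the kind used by Beck [14]. Time-correlated noise is known to be tolerable for single-shot codes [15] and can severely degrade surface codes [16]. We assume no single-shot property.

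## II. Global calibration and fault-tolerance guarantees

Consider a periodic Clifford syndrome-extraction circuit with $n$ gates per cycle, counting preparations, idles and measurements. A *location* $x=(i,t)$ is gate $i$ in cycle $t$. Faults occur in cycles $1,\dots,T$, while the encoding and the final rounds are ideal.

Pauli faults form a vector space over $\mathbb F_2$. Each detector bit $D_k$ is a linear function of the faults in its detecting region $\mathcal R_k$. Let $\mathcal K_x=\{k:x\in\mathcal R_k\}$. Two locations are *adjacent* if they share a detecting region, and $N[x]$ consists of $x$ and its neighbors. Two gates are adjacent if they have adjacent locations.

**Assumption 1 (Locality).** For an integer $\Delta\ge2$, we have $|\mathcal K_x|\le\Delta$ and $|N[x]|\le\Delta$, and adjacent locations are at most $\Delta$ cycles apart.

The *distance* $d\ge2$ is the least number of faulty locations in a configuration that fires no detector and acts nontrivially on the logical qubits. The usual constant-depth circuits for LDPC codes satisfy Assumption 1, with $d$ at least a constant fraction of the code distance. A single-location fault that fires no detector is harmless, and we identify it with zero. Given the syndrome of the true configuration $E$, a decoder returns a configuration $F$ with the same syndrome. It *fails* if $E+F$ is logically nontrivial.

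We use the independent twirled noise model of Ref. [6], without truncation. Each location receives a control $\theta\in\Theta=[-1,1]^b$ and draws two faults with fresh randomness. The *background* fault is nonzero with probability at most $p$. Its law ignores the controls but may vary arbitrarily with $x$. The *control-induced* fault flips detector $k$ with probability $q_{kx}(\theta)$. These laws are fixed in advance and unknown to the controller. The calibration error is

$$f_x(\theta)=\sum_{k\in\mathcal K_x}q_{kx}(\theta).$$

It bounds the probability of a control-induced fault at $x$. The excess rate of detector $k$ is at most $\sum_{x\in\mathcal R_k}f_x$, so our bounds also apply to the objective of Ref. [6], up to a factor $\Delta$.

**Assumption 2 (Landscapes).** There are $G\ge1$ and $\gamma>0$ such that, for all $x$ and $k\in\mathcal K_x$:

1. the set $Z_x=\{\theta\in\Theta:f_x(\theta)=0\}$ is nonempty;
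2. $q_{kx}$ is $G$-Lipschitz;
3. $q_{kx}\le1-\gamma$ on $\Theta$.

A miscalibrated gate may thus fail with probability $0.99$, and its landscape may have many local minima. For the sharp rates, but not for the threshold, we use two further conditions.

- **(A)** Every $q_{kx}$ extends holomorphically, with modulus at most $G$, to a fixed complex neighborhood of $\Theta$.
- **(Q)** For a fixed $\mu>0$, we have $f_x(\theta)\ge\mu\operatorname{dist}(\theta,Z_x)^2$ on $\Theta$.

Condition (A) covers quadratic error models and pulses whose bounded generator is affine in $\theta$. Condition (Q) holds near a zero with positive-definite Hessian, the generic case in Ref. [6]. It also permits gauge directions and multiple optima.

Detectors related by time translation carry the same label. The drift of gate $i$ at time $t<T$ is

$$v_{i,t}=\max_k\sup_\theta\big|q_{k,(i,t+1)}(\theta)-q_{k,(i,t)}(\theta)\big|,$$

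and $v_{i,t}=0$ for $t\ge T$. The drift has *speed* $v$ if all $v_{i,t}\le v$, and its *path length* is $P=\max_i\sum_tv_{i,t}$. For a landscape translated by a moving optimum, $v_{i,t}\le G\|\theta_i^*(t+1)-\theta_i^*(t)\|$.

Constants may depend on the parameters in these assumptions, but never on $n$, $d$ or $T$. The notation $\widetilde O$ also hides powers of the logarithm of the epoch length.

### A. Global structure of the detector landscape

Write $\rho_{kx}=1-2q_{kx}$. For fixed controls, independence gives

$$\mathbb E(-1)^{D_k}=\beta_k\prod_{y\in\mathcal R_k}\rho_{ky}(\theta_y),\tag{1}$$

where $\beta_k$ is the background factor. As a function of one control, this is $W_k\rho_{kx}(\theta)$ for an unknown weight $W_k$.

Badly calibrated neighbors can make $W_k$ zero or negative, so lowering the detection rate may be useless or harmful. We therefore vary the neighbors too, until $|W_k|\ge1/2$, and square the signal. For $\Phi=\sum_{k\in\mathcal K_x}(W_k\rho_{kx})^2$, any $z\in Z_x$ and any $\theta\in\Theta$,

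$$\Phi(z)-\Phi(\theta)=\sum_k4W_k^2\,q_{kx}(\theta)\big(1-q_{kx}(\theta)\big)\ge\gamma f_x(\theta).\tag{2}$$

This inequality holds on the whole control range and takes the place of local convexity. It reduces calibration to one maximization in $b$ variables per gate.

> **Algorithm 1: Calibration by sparse neighborhood probes**
>
> **Input:** an integer $J\ge2$; a finite set $\mathcal C\subset\Theta$ of covering radius at most $1/(24\Delta G)$; a finite node set $\mathcal N$ with $\mathcal C\subseteq\mathcal N\subset\Theta$; a rule $\mathcal I$ that turns values on $\mathcal N$ into a function on $\Theta$; initial controls $\theta_{i,1}$.
>
> **Preprocessing:** Color the gates greedily with $\chi=\Delta^{8\Delta}$ colors, so that gates of equal color are at distance more than $8\Delta$. Divide time into slots of $h=8\Delta^2+1$ cycles, which take the colors cyclically. An epoch has $m=J\chi h$ cycles.
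>
> **For** each epoch $w$:
>
> 1. In the middle cycle of each slot, *probe* every location $x$ whose gate has the slot's color. To do so, draw $\theta_x$ uniformly from $\mathcal N$ and each $\theta_y$, $y\in N[x]\setminus\{x\}$, uniformly from $\mathcal C$, independently. The members of $N[x]$ are *probe locations*.
> 2. At all other locations, run gate $i$ at its *operating control* $\theta_{i,w}$.
> 3. For each gate and each of its detectors $k$, let $(u,a)$ range over the $M_k$ possible probe settings of $\mathcal R_k$, with $u$ the central control. From the gate's $J$ probes form the table
> $$\widehat S_k(u,a)=\frac{M_k}{J}\sum_{j=1}^J\mathbf 1[\text{probe }j\text{ used }(u,a)]\,(-1)^{D_{k,j}}.$$
> 4. Let $(u_k,a_k)$ maximize $\widehat S_k$, and put $\widehat g_k=\mathcal I\,\widehat S_k(\cdot,a_k)$. Choose $\theta_{i,w+1}$ to maximize $\sum_k\widehat g_k^{\,2}$ over $\Theta$.

Syndrome extraction never stops, and each gate spends at most a fraction $\Delta/(\chi h)$ of an epoch in probes. As in Ref. [6], the next two theorems evaluate the operating controls. Theorem 3 also accounts for the probes.

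### B. Near-optimal self-calibration after a one-time drift

**Theorem 1 (Global calibration in $\widetilde O(1/\varepsilon)$ cycles).** *Suppose Assumptions 1 and 2, (A) and (Q) hold, $p\le1/(24\Delta)$, and the landscapes are stationary. Let $0<\varepsilon,\delta\le1/2$. From arbitrary initial controls, one epoch of*

$$m=\widetilde O\big(\varepsilon^{-1}\log(1/\delta)\big)$$

*cycles gives each gate $f_x\le\varepsilon$ with probability at least $1-\delta$. An epoch of $\widetilde O(\varepsilon^{-1})$ cycles gives $\mathbb Ef_x\le\varepsilon$. Without (Q), both statements hold with $\varepsilon^{-2}$ in place of $\varepsilon^{-1}$. If the $q_{kx}$ are polynomials of bounded degree, $\widetilde O$ can be replaced by $O$.*

Theorem 1 improves the $O(\varepsilon^{-2})$ bound of Ref. [6] quadratically and reaches the global optimum. Replacing $\delta$ by $\delta/n$ calibrates all gates simultaneously. The proof is in Appendices A and B.

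### C. Tracking of time-dependent drift

**Theorem 2 (Tracking the global optimum).** *Suppose Assumptions 1 and 2, (A) and (Q) hold and $p\le1/(24\Delta)$. For drift of speed $v\le1$, a suitable epoch length gives*

$$\mathbb Ef_x(\theta_{i,w})=\widetilde O(v^{2/3})$$

*at every location $x=(i,t)$ of every epoch $w\ge2$. For path length $P$, a suitable epoch length gives each gate a time-averaged expected error $\widetilde O\big(((1+P)/T)^{1/2}\big)$. Without (Q), the two bounds are $\widetilde O(v^{1/3})$ and $\widetilde O\big(((1+P)/T)^{1/3}\big)$.*

At constant speed, the regret bound of Ref. [6] scales as $v^{1/2}$ and requires convexity. The last bound in Theorem 2 answers the nonconvex tracking question raised there, within the twirled model above.

### D. A drift threshold for local quantum codes

Keeping all gates calibrated at all times by a union bound needs $m\gtrsim\log(nT)$, which forces the tolerable speed to zero as the memory grows. At a fixed speed, the decoder must cope with a positive density of gates that are miscalibrated for a whole epoch.

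**Theorem 3 (Drift threshold).** *There are positive constants $p_{\rm th}$, depending only on $\Delta$, and $v_{\rm th},d_0$, depending only on $\Delta,b,G,\gamma$, with the following property. Suppose Assumptions 1 and 2 hold, $p\le p_{\rm th}$, the drift has speed at most $v_{\rm th}$, and the initial controls have $f_x\le p_{\rm th}$ in the first cycle. Then Algorithm 1 with a constant epoch length, followed by a decoder that does not know the drift, satisfies*

$$\Pr[\text{logical failure}]\le nT\,2^{-\lfloor d/d_0\rfloor}\qquad\text{for every }T.$$

*If balls of radius $r\ge1$ in the gate graph contain at most $cr^\nu$ gates, the ordinary decoder that minimizes the number of faulty locations achieves this bound. In that case $v_{\rm th}$ and $d_0$ also depend on $c$ and $\nu$.*

For any LDPC family with $d/\log n\to\infty$, the memory therefore lasts for a time exponential in $d$, even though the drift path may grow linearly with $T$. The last part of the theorem covers surface codes and other geometrically local circuits. The proof is in Appendix C.

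## III. Limits of self-calibration

The following bounds apply to every adaptive, randomized controller that sets the controls from the syndrome record.

**Theorem 4 (Optimality and necessity).**

*(a) There is a family of landscapes satisfying Assumption 2, (A) and (Q) on which every controller has worst-case expected error $\Omega(1/m)$ after $m$ stationary cycles, and $\Omega(v^{2/3})$ under drift of speed $v\le1$.*

*(b) For the same family and every $0<v\le1$ there is $c_v>0$ such that, for every controller and every $\tau$, some drift of speed $v$ makes a gate fail in all of the first $\tau$ cycles with probability at least $c_v(\pi e)^{-2\tau}$. This holds with $p=0$ and with the initial optimum known to within $v$.*

*(c) Consider a CSS LDPC code with $n_q$ data qubits and at least one logical qubit, under phenomenological noise. For all $0<p\le1/2$ and $v>0$ there is a family of analytic landscapes of speed $v$, calibrated initially and satisfying Assumption 2 except that $\gamma=0$, on which every controller and decoder has worst-case failure probability at least $3/7$ at some time $T=O_{p,v}(n_q)$.*

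Part (a) matches the rates $1/\varepsilon$ and $v^{2/3}$. Part (b) shows that the closed-loop faults cannot be made local stochastic with a rate below $(\pi e)^{-2}$, however slow the drift. Theorem 3 therefore does not follow by applying Refs. [11,12] directly. Part (c) shows that Theorem 3, which holds for every $\gamma>0$, fails at $\gamma=0$. The proofs are in Appendix D.

## IV. Discussion

Self-calibration does not need a convex landscape. The product structure of detector statistics permits global calibration at essentially the best rate, and the remaining calibration failures are sparse enough to be decoded. Protection can be lost when a gate is able to drift into a deterministic error, because an unnoticed slip then imitates a data error permanently.

Our constants are existence bounds and are far from practical values. For general LDPC circuits our decoder uses exhaustive search, and an efficient replacement remains to be found. The results concern periodic syndrome extraction with independent twirled faults. Extending them to untwirled noise, control crosstalk and general logical circuits is open.

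## References

1. J. Kelly et al., *Scalable in-situ qubit calibration during repetitive error detection*, arXiv:1603.03082.
2. V. Sivak et al., *Reinforcement learning control of quantum error correction*, Nature **655**, 879 (2026).
3. A. B. Magann et al., *Fast-feedback protocols for calibration and drift control in quantum computers*, arXiv:2512.07815.
4. J. Kunjummen and J. M. Taylor, *In situ calibration of unitary operations during quantum error correction*, arXiv:2511.01080.
5. A. T. Kamen et al., *Syndrome-based calibration using gate-error amplification*, arXiv:2611.25579.
6. W. Gong and H.-Y. Hu, *Provably efficient self-calibrating quantum fault tolerance*, arXiv:2608.05686.
7. T. Wagner, H. Kampermann, D. Bruß and M. Kliesch, Quantum **6**, 809 (2022).
8. B. T. Polyak and A. B. Tsybakov, Probl. Inf. Transm. **26**, 126 (1990).
9. O. Shamir, *On the complexity of bandit and derivative-free stochastic convex optimization*, COLT (2013).
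10. O. Besbes, Y. Gur and A. Zeevi, Oper. Res. **63**, 1227 (2015).
11. A. A. Kovalev and L. P. Pryadko, Phys. Rev. A **87**, 020304 (2013).
12. D. Gottesman, Quantum Inf. Comput. **14**, 1338 (2014).
13. P. Gács, J. Comput. Syst. Sci. **32**, 15 (1986).
14. J. Beck, Random Struct. Algorithms **2**, 343 (1991).
15. H. Bombín, *Resilience to time-correlated noise in quantum computation*, arXiv:1605.03679.
16. J. F. Kam et al., *Detrimental non-Markovian errors for surface code memory*, arXiv:2410.23779.
17. L. N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, 2013).
18. C. Borgs, J. Chayes, J. Kahn and L. Lovász, Random Struct. Algorithms **42**, 1 (2013).

## Appendix A: Probe tables and their properties

### 1. Independence and concentration

By Assumption 1 and periodicity, a ball of radius $r$ in the gate graph has at most $\Delta^r$ gates, so the coloring exists. Distinct probe centers are at distance more than $8\Delta$. Within a slot this follows from the coloring, and between slots from $h>8\Delta^2$.

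The sets $N[x]$ of different probes are therefore disjoint, and each lies inside its slot. Every detector read by a probe depends only on faults in its $N[x]$, where all controls are freshly drawn. Hence the outcomes of all probes are independent, whatever the operating controls are.

Put $M=|\mathcal N||\mathcal C|^{\Delta-1}\ge M_k$. Call the tables of a gate in an epoch *$\eta$-accurate* if every entry is within $\eta$ of its mean. There are at most $\Delta M$ entries, each an average of $J$ independent variables in $[-M,M]$. Hoeffding's inequality gives

$$\Pr[\text{not }\eta\text{-accurate}]\le2\Delta M\exp\!\big(-J\eta^2/(2M^2)\big).\tag{A1}$$

### 2. From tables to controls

Let $V_{i,w}$ be the maximum, over gates $i'$ equal or adjacent to $i$, of the sum of $v_{i',t}$ over epochs $w-1$ and $w$.

**Lemma 1 (The selected slice carries a signal).** *Suppose the tables of gate $i$ in epoch $w-1$ are $\eta$-accurate with $\eta\le1/12$. Suppose $p$ and $V=V_{i,w}$ are at most $1/(24\Delta)$. Then there are numbers $W_k$ with $1/2\le|W_k|\le1$ such that, for every $x=(i,t)$ in epoch $w$,*

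$$|\widehat S_k(u,a_k)-W_k\rho_{kx}(u)|\le\eta+2V\qquad(u\in\mathcal N).$$

*Proof.* Let $x_1,\dots,x_J$ be the probe centers. By Eq. (1), the mean of the table is

$$S_k(u,a)=\frac1J\sum_j\omega_{kj}(a)\rho_{kx_j}(u),$$

where $\omega_{kj}(a)\in[-1,1]$ collects the other factors in probe $j$. Put $W_k(a)=J^{-1}\sum_j\omega_{kj}(a)$. Since $|\rho_{kx_j}-\rho_{kx}|\le2V$,

$$|S_k(u,a)-W_k(a)\rho_{kx}(u)|\le2V.\tag{A2}$$

This gives the claimed estimate with $W_k=W_k(a_k)$.

For each location of $\mathcal R_k$ in the first probe, choose a point of $\mathcal C$ nearest to a zero of its landscape. With this setting, in any of the $J$ probes, each control-induced fault flips $k$ with probability at most $1/(24\Delta)+V\le1/(12\Delta)$. The detector then fires with probability at most $\Delta(p+1/(12\Delta))\le1/8$.

Some entry of $S_k$ is thus at least $3/4$. It follows that $S_k(u_k,a_k)\ge3/4-2\eta\ge7/12$, and Eq. (A2) yields $|W_k|\ge7/12-2V\ge1/2$. ∎

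**Lemma 2 (Maximizing the squared signal).** *Let $g_k=W_k\rho_{kx}$ with $1/2\le|W_k|\le1$. Let $\widehat\theta$ maximize $\widehat\Phi=\sum_k\widehat g_k^{\,2}$, and suppose $|\widehat g_k-g_k|\le\zeta$ on $\Theta$. Then*

$$f_x(\widehat\theta)\le6\Delta\zeta/\gamma.$$

*If the functions are differentiable, $\|\nabla(\widehat g_k-g_k)\|\le\zeta$ on $\Theta$, and (Q) holds, then $f_x(\widehat\theta)=O(\zeta^2)$.*

*Proof.* Since $f_x\le\Delta$, we may assume $\zeta\le1$. Let $z\in Z_x$ be nearest to $\widehat\theta$. Equation (2) and $\widehat\Phi(\widehat\theta)\ge\widehat\Phi(z)$ give

$$\gamma f_x(\widehat\theta)\le(\Phi-\widehat\Phi)(z)-(\Phi-\widehat\Phi)(\widehat\theta).\tag{A3}$$

The first claim follows from $|\widehat g_k^{\,2}-g_k^2|\le3\zeta$.

For the second, $\|\nabla g_k\|\le2G$ implies that

$$\nabla(\widehat g_k^{\,2}-g_k^2)=2(\widehat g_k-g_k)\nabla\widehat g_k+2g_k\nabla(\widehat g_k-g_k)$$

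has norm at most $4(G+1)\zeta$. As $\Theta$ is convex, Eq. (A3) and (Q) give

$$\gamma f_x(\widehat\theta)\le4\Delta(G+1)\zeta\,\|\widehat\theta-z\|\le4\Delta(G+1)\zeta\sqrt{f_x(\widehat\theta)/\mu}.$$

Therefore $f_x(\widehat\theta)\le16\Delta^2(G+1)^2\zeta^2/(\gamma^2\mu)$. ∎

## Appendix B: One-time and time-dependent drift

### 1. The guarantee for one epoch

The neighborhood in (A) contains a product of closed Bernstein ellipses with some parameter $\varrho>1$. Put $L=\lceil\log_\varrho J\rceil$. Let $\mathcal N$ be the union of $\mathcal C$ and the grid $\{\cos(j\pi/L):0\le j\le L\}^b$. Let $\mathcal I$ be interpolation on this grid by a polynomial of degree at most $L$ in each variable.

**Proposition 1.** *Suppose Assumptions 1 and 2 and (A) hold and $p\le1/(24\Delta)$. There is $A=O(\log^{O(b)}m)$ such that, for each gate $i$, epoch $w\ge2$ and $\delta\le1/2$, with probability at least $1-\delta$ every $x=(i,t)$ in epoch $w$ satisfies*

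$$f_x(\theta_{i,w})\le A\Big(\sqrt{\log(1/\delta)/m}+V_{i,w}\Big).$$

*Under (Q), the right side can be replaced by $A\big(\log(1/\delta)/m+V_{i,w}^2\big)$.*

We first bound the interpolation error, using three standard facts on $[-1,1]$.

- A function holomorphic and bounded by $B$ in the Bernstein ellipse has $j$th Chebyshev coefficient at most $2B\varrho^{-j}$ in modulus [17, Theorem 8.1].
- Interpolation at the points $\cos(j\pi/L)$ has operator norm at most $1+\frac2\pi\ln(L+1)\le L+1$ in the supremum norm [17, Theorem 15.2].
- A polynomial $Q$ of degree $L$ satisfies Markov's inequality $\|Q'\|_\infty\le L^2\|Q\|_\infty$.

**Lemma 3 (Stable interpolation).** *Let $g=W\rho_{kx}$ with $|W|\le1$, and suppose $|\sigma-g|\le\xi$ on the grid. Then $\mathcal I\sigma-g$ and its gradient are $O\big(L^{b+2}(\xi+\varrho^{-L/2})\big)$ uniformly on $\Theta$.*

*Proof.* Applying the first fact in each variable bounds the Chebyshev coefficient of $g$ with multi-index $\alpha$ by $2^b\,3G\,\varrho^{-|\alpha|_1}$. Let $g_L$ be the truncation to $\max_j\alpha_j\le L$. Summing the tail, with Markov's inequality for the derivatives, shows that $g-g_L$ and its gradient are $O(\varrho^{-L/2})$.

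Since $\mathcal Ig_L=g_L$, we have $\mathcal I\sigma-g=\mathcal I(\sigma-g_L)-(g-g_L)$. The second fact bounds $\mathcal I(\sigma-g_L)$ by $(L+1)^b(\xi+O(\varrho^{-L/2}))$. Its gradient costs a further factor of at most $\sqrt b\,L^2$. ∎

*Proof of Proposition 1.* Here $M=O(L^b)$. Put $\eta=M\sqrt{2\ln(2\Delta M/\delta)/J}$. If $\eta>1/12$ or $V_{i,w}>1/(24\Delta)$, both claims follow from $f_x\le\Delta$ for a suitable $A$.

Otherwise, Eq. (A1) shows that Lemma 1 applies with probability at least $1-\delta$. Lemma 3 then supplies the hypotheses of Lemma 2 with

$$\zeta=O\big(L^{b+2}(\eta+V_{i,w}+J^{-1/2})\big).$$

Both claims follow because $m/J$ is constant. ∎

### 2. Convergence and tracking

*Proof of Theorems 1 and 2.* The algorithm does not depend on $\delta$, so integrating the tail bounds gives

$$\mathbb Ef_x=\widetilde O(m^{-1/2}+V_{i,w}),\qquad\text{and under (Q),}\quad\mathbb Ef_x=\widetilde O(m^{-1}+V_{i,w}^2).\tag{B1}$$

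Setting $V_{i,w}=0$ here and in Proposition 1 proves Theorem 1. For polynomials of bounded degree, fix $L$ to be the degree bound. The truncation error then vanishes, and $L$, $M$ and $A$ are constants.

At speed $v$ we have $V_{i,w}\le2mv$. Taking $m\asymp v^{-2/3}$ in Eq. (B1) gives both speed bounds.

For path length $P$ we have $\sum_wV_{i,w}\le2\Delta P$, and the first epoch adds at most $\Delta m/T$ to the time average. Since $f_x\le\Delta$, the term $V_{i,w}^2$ in Eq. (B1) may be replaced by $\min(1,V_{i,w}^2)\le V_{i,w}$. With $r=(1+P)/T$, the time average is therefore $\widetilde O(m^{-1}+mr)$ under (Q) and $\widetilde O(m^{-1/2}+mr)$ without it. For $r\le1$, take $m\asymp r^{-1/2}$ and $m\asymp r^{-2/3}$, respectively. For $r>1$ the claims follow from $f_x\le\Delta$. ∎

## Appendix C: The drift threshold

We use the following standard bound [18]. In a graph of maximum degree at most $\Delta'$, at most $(e\Delta')^\ell$ connected sets of $\ell$ vertices contain a given vertex.

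### 1. Parameters and the closed-loop noise

Set

$$\Gamma=3\Delta,\qquad p_{\rm th}=\Gamma^{-52}/48,\qquad\eta=\gamma p_{\rm th}/(18\Delta).$$

Take $\mathcal N=\mathcal C$ with covering radius at most $\eta/(2G)$, and let $\mathcal I$ copy the value at a nearest node. Then $M$ does not depend on $J$.

Let $\delta$ be the right side of Eq. (A1), and let $R=\lceil\log_2m\rceil$. Note that $R\ge8\Delta$ because $m\ge\chi$. Choose $J$ so large that

$$R\delta\le\Gamma^{-13R}.\tag{C1}$$

Every sufficiently large $J$ works, since $\delta$ decays exponentially in $J$ and $\Gamma^{13R}$ grows polynomially. Finally, put

$$v_{\rm th}=\eta/(4m),\qquad d_0=m\Gamma^{2R},\qquad\kappa=\lfloor d/d_0\rfloor.$$

We may assume $\kappa\ge1$, as the theorem is otherwise trivial.

A *block* $(i,w)$ consists of the locations of gate $i$ in epoch $w$. Two blocks are adjacent if their gates are equal or adjacent and their epochs differ by at most one. A ball of radius $r$ contains at most $\Gamma^r$ blocks, and adjacent locations lie in equal or adjacent blocks.

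Call $(i,w)$ *bad* if $w\ge2$ and the tables of gate $i$ in epoch $w-1$ are not $\eta$-accurate. All other blocks are *good*.

**Lemma 4 (Structure of the noise).**

1. *Blocks are bad independently, each with probability at most $\delta$.*
2. *Given the settings and faults at all probe locations, the other locations are faulty independently. Those in good blocks are faulty with probability at most $3p_{\rm th}$.*
3. *A connected set of $\ell\ge4\Delta$ locations contains at most $\ell/4$ probe locations.*

*Proof.* Different blocks are determined by different probes, so the first claim follows from Appendix A 1.

The probe data determine all operating controls, which gives the independence in the second claim. We have $V_{i,w}\le2mv_{\rm th}=\eta/2$. In a good block with $w\ge2$, Lemma 1 bounds the error at the nodes by $2\eta$. Passing to a nearest node adds at most $\eta$. Lemma 2 with $\zeta=3\eta$ gives $f_x\le p_{\rm th}$. In the first epoch, $f_x\le p_{\rm th}+\Delta mv_{\rm th}\le2p_{\rm th}$. The background adds at most $p_{\rm th}$.

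For the third claim, suppose the set meets at least two probe neighborhoods, since otherwise it has at most $\Delta\le\ell/4$ probe locations. If it meets $N[x]$, it contains a location within distance $1$ of the center $x$ and another at distance at least $8\Delta$. By connectivity it contains a location at each distance $1,\dots,4\Delta$ from $x$. The balls of radius $4\Delta$ about the centers are disjoint. The set therefore meets at most $\ell/(4\Delta)$ neighborhoods, each of size at most $\Delta$. ∎

### 2. A decoder for general LDPC circuits

A *patch* is a connected set of $R$ locations in cycles $1,\dots,T$. It is *heavy* for a fault configuration if at least half of its locations are faulty.

A *chain* consists of blocks $B_1,\dots,B_\kappa$ and patches $U_1,\dots,U_\kappa$ such that:

- the blocks are at pairwise distance at least $2R$;
- they form a connected set when blocks at distance at most $4R$ are joined;
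- $U_j$ meets $B_j$ for each $j$.

Every block met by $U_j$ is within distance $R-1$ of $B_j$. Different patches of a chain therefore meet disjoint sets of blocks.

A configuration is *sparse* if every chain has fewer than $\kappa/2$ heavy patches. The decoder returns any sparse configuration with the observed syndrome, if one exists.

**Lemma 5 (Sparse configurations are decoded correctly).** *If $E$ and $F$ are sparse and have the same syndrome, then $E+F$ is logically trivial.*

*Proof.* Suppose not. A detecting region meets at most one connected component of the support of $E+F$, so each component fires no detector. By linearity some component $K$ is logically nontrivial. Thus $|K|\ge d\ge R$, and the blocks meeting $K$ form a connected set of size at least $d/m$.

Among these blocks choose a maximal subset $\mathcal A$ with pairwise distances at least $2R$. Every block meeting $K$ is within distance $2R-1$ of $\mathcal A$. Hence $|\mathcal A|\ge d/(m\Gamma^{2R})\ge\kappa$, and $\mathcal A$ is connected when blocks at distance at most $4R$ are joined.

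Take a connected subset of $\kappa$ blocks of $\mathcal A$. From a location of $K$ in each, grow a patch inside $K$. This gives a chain. Each of its patches lies in the union of the supports of $E$ and $F$, so it is heavy for one of them. One configuration then has at least $\kappa/2$ heavy patches, a contradiction. ∎

**Lemma 6 (The true faults are sparse).** *The true configuration fails to be sparse with probability at most $nT\,2^{-\kappa}$.*

*Proof.* Condition on the probe data. By Lemma 4, a heavy patch has at least $R/4$ faulty locations outside probes. If the patch meets no bad block, this has probability at most

$$2^R(3p_{\rm th})^{R/4}=\Gamma^{-13R}.$$

A patch meets a bad block with probability at most $R\delta$. The patches of a chain involve disjoint sets of blocks. By the two independence statements of Lemma 4 and Eq. (C1), any $j$ prescribed patches of a chain are all heavy with probability at most

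$$\mathbb E\prod_{U}\Big(\mathbf 1[U\text{ meets a bad block}]+\Gamma^{-13R}\Big)\le(2\Gamma^{-13R})^j.$$

There are at most $nT(e\Gamma^{4R})^\kappa$ choices for the set of blocks, $(m(e\Delta)^R)^\kappa$ for the patches, and $2^\kappa$ for the heavy subfamily. Since $m\le2^R$, $2e\le2^R$, $e\Delta\le\Gamma$ and $4\le\Gamma$, their product is at most $nT\,\Gamma^{6R\kappa}$. The union bound gives

$$nT\,\Gamma^{6R\kappa}(2\Gamma^{-13R})^{\kappa/2}=nT\big(\sqrt2\,\Gamma^{-R/2}\big)^\kappa\le nT\,2^{-\kappa}.\qquad∎$$

Lemmas 5 and 6 prove the first part of Theorem 3.

### 3. Minimum-weight decoding under polynomial growth

Suppose the minimum-weight decoder returns $F$ and fails. As in Lemma 5, the support of $E+F$ has an undetectable component $K$ of size $\ell\ge d$. Replacing $F$ by $E$ on $K$ preserves the syndrome, so minimality of $F$ forces $E$ to have at least $\ell/2$ faulty locations in $K$. By Lemma 4, at least $\ell/4$ of them lie outside probes. One of two cases must occur.

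*Case 1: at least $\ell/8$ of these locations lie in good blocks.* For a given $\ell$, such a connected set exists with probability at most

$$nT\big(2e\Delta(3p_{\rm th})^{1/8}\big)^\ell\le nT\,4^{-\ell}.$$

*Case 2: $K$ meets at least $j=\lceil\ell/(8m)\rceil$ bad blocks.* A walk around a spanning tree of $K$ has length at most $2\ell\le16mj$. List $j$ of the bad blocks in order of first visit. Their consecutive distances $r_1,\dots,r_{j-1}$ are positive and sum to at most $16mj$.

There are at most $\binom{16mj}{j-1}\le(16em)^j$ such tuples of distances. The arithmetic-geometric mean inequality gives $\prod_ar_a\le(17m)^j$. A ball of radius $r\ge1$ contains at most $3cr^{\nu+1}$ blocks. Such a list of $j$ distinct bad blocks therefore exists with probability at most

$$nT\big(48ec\,m(17m)^{\nu+1}\delta\big)^j.$$

Choose $J$ large enough that, in addition to Eq. (C1), the expression in parentheses is at most $1/4$.

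Summing over $\ell\ge d$ and over $j\ge d/(8m)\ge2\kappa$ bounds the failure probability by $\frac83nT\,16^{-\kappa}\le nT\,2^{-\kappa}$. This completes the proof of Theorem 3. ∎

## Appendix D: Proofs of the lower bounds

For parts (a) and (b) of Theorem 4, take $b=1$ and $p=0$. Only one gate is noisy. It suffers a fixed detectable fault with probability

$$q(\theta)=\sin^2\frac{\theta-\theta^*}{2}\ge\frac{(\theta-\theta^*)^2}{\pi^2},\qquad\theta,\theta^*\in[-1,1].$$

Assumption 2, (A) and (Q) hold, with $\gamma=\cos^21$ and $\mu=\pi^{-2}$. We let the controller observe past faults directly, which can only help it.

### 1. Optimal rates

*Proof of Theorem 4(a).* We use the standard two-point method. Compare optima $\pm a(t)$ with $0\le a(t)\le a\le1$, ending at $\pm a$. For any control, the two laws of the next fault have Bhattacharyya coefficient at least $\cos a$.

If $\tau a^2\le1$, induction over cycles shows that the laws $\mathbb P_\pm$ of the controller's seed and first $\tau$ observations have coefficient at least $\cos^\tau a\ge1/2$. Cauchy–Schwarz gives $\int\min(d\mathbb P_+,d\mathbb P_-)\ge1/8$. At every control the two final errors sum to at least $2a^2/\pi^2$. Under one hypothesis, the next control therefore has expected error at least $a^2/(8\pi^2)$.

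In the stationary case take $\tau=m$ and $a=m^{-1/2}$. For drift take $\tau=\lfloor v^{-2/3}\rfloor$ and $a(t)=v\min(t,\tau)$, so that $a=v\tau\ge v^{1/3}/2$. The ramp can begin at any time, so the bound is not an initial transient. ∎

### 2. Long streaks of faults

*Proof of Theorem 4(b).* Let $\theta^*(t)=\lambda_tu$, with $\lambda_t=\min(1,vt)$ and $u$ uniform on $[-1,1]$. Fix the controller's seed. Along the history in which every cycle is faulty, its controls $\theta_t$ do not depend on $u$.

The average of $\ln|y|$ over an interval of length $2$ is at least $-1$. Hence $\mathbb E_u\ln|\theta_t-\lambda_tu|\ge\ln\lambda_t-1$. By Jensen's inequality, this history has average probability at least

$$\prod_{t\le\tau}\frac{\lambda_t^2}{\pi^2e^2}\ge c_v(\pi e)^{-2\tau},\qquad c_v=\prod_{1\le t<1/v}(vt)^2.$$

Average over the seed and choose a value of $u$ that attains at least the mean. ∎

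### 3. No threshold when errors can become deterministic

*Proof of Theorem 4(c).* Let $H$ be the $Z$-check matrix, with row and column weights at most $c$. In each cycle, the background flips each data qubit and then each check outcome with probability $p$. Outcome $j$ is also flipped with probability $\sin^2(\pi\theta_j/2-\varphi_j)$, where $\theta_j\in[-1,1]$ and initially $\varphi_j=0$. This landscape always has a zero.

Divide time into stages of $\ell=\lceil\pi c/(2v)\rceil$ cycles. For stage $w$, draw $s_w\in\{0,1\}^{n_q}$ uniformly and independently. During the stage, increase $\varphi_j$ linearly by $\frac\pi2\sum_aH_{ja}s_{w,a}$. The speed is at most $v$.

Work modulo $2$. Let $\Sigma_w=s_1+\dots+s_w$, let $X_w$ be the accumulated data error, and put $Y_w=X_w+\Sigma_w$. Shifting $\varphi_j$ by $\pi/2$ has the same effect as inverting outcome $j$. Given the controls, the outcomes in stage $w$ thus depend on the earlier hidden variables only through $Y_{w-1}$.

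Give the decoder the controller's seed, all noisy outcomes and every $Y_w$. The controls are then fixed. The posterior weight factors over stages, because the only constraint in stage $w$ is that $s_w$ and that stage's data flips sum to $Y_w+Y_{w-1}$. Hence the $s_w$ are conditionally independent.

Now flip both $s_{w,a}$ and the data fault on qubit $a$ in the last cycle of stage $w$. This involution preserves the constraint. It changes one data-fault probability and at most $c\ell$ outcome probabilities, all of which lie in $[p,1-p]$. The posterior weight therefore changes by a factor of at most $\Lambda=p^{-(c\ell+1)}$. For nonzero $u\in\mathbb F_2^{n_q}$, choose $a$ with $u_a=1$ and pair terms by this involution. Under the posterior,

$$\big|\mathbb E(-1)^{u\cdot s_w}\big|\le\frac{\Lambda-1}{\Lambda+1}\le1-\frac1\Lambda.$$

After $r=\lceil\Lambda(n_q+2)\rceil$ stages, every nontrivial Fourier coefficient of $\Sigma_r$ has modulus at most $e^{-n_q-2}\le2^{-n_q}/7$. By Fourier inversion, each value of $X_r=Y_r+\Sigma_r$ has posterior probability between $\frac67\,2^{-n_q}$ and $\frac87\,2^{-n_q}$.

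The ideal final round reveals only $HX_r$. The compatible errors split into at least two logical classes of equal size, so no class has posterior probability above $8/(8+6)=4/7$. The failure probability, averaged over the drift, is thus at least $3/7$ at $T=r\ell=O_{p,v}(n_q)$. Some fixed drift attains this bound. ∎
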